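\documentclass[a4paper,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\sbar}{\overline{\sigma}}
\newcommand{\sbbar}{\overline{\overline{\sigma}}}

\begin{document}

\title{A short proof of the qubit-ebit Singleton bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the qubit-ebit Singleton bound of Grassl, Huber
and Winter [IEEE Trans. Inf. Theory 68(6):3942--3950 (2022)] for
entanglement-assisted quantum error-correcting codes (EAQECC) on
finite-dimensional systems. The theorem is obtained in full: for arbitrary
encoding channels, for arbitrary pure initial and final entangled states,
and with average block entropies in place of the logarithm of the alphabet
size. Earlier proofs pass through a reduction to pure encoded states. We
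work directly with the mixed state produced by the encoder. Data
processing gives two inequalities for this state, and the bounds follow by
averaging strong subadditivity and weak monotonicity over three random
blocks. The same argument gives explicit error terms when the decoder is
accurate only on average over the erasure patterns.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} entanglement-assisted quantum error-correcting code
(EAQECC) spreads a message system $M$ of dimension $K$ over $n$ systems
$X_1,\ldots,X_n$ of dimension $q$, with the help of a pure state
$\varphi^{A_{in}B_{in}}$ shared by sender and receiver. All systems are
finite-dimensional. The encoder is any quantum channel (completely
positive trace-preserving map) from $MA_{in}$ to $X_1\ldots X_nA_f$, where
$A_f$ stays with the sender. Let $\Phi_K^{RM}$ be a maximally entangled
state of the message and a reference $R$. Applying the encoder to
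$\Phi_K\otimes\varphi$ gives the \emph{encoded state}
\[
  \rho \quad\text{on}\quad R\,A_f\,B_{in}\,X_1\ldots X_n,
\]
which in general is mixed. For $I\subseteq[n]=\{1,\ldots,n\}$, write $X_I$
for the block of all $X_i$ with $i\in I$. The code has minimum distance
(at least) $d$, where $1\le d\le n$, if for each $I$ of size $n-d+1$ there
is a decoding channel from $B_{in}X_I$ to $\widehat{M}B_f$ that turns the
marginal of $\rho$ on $RA_fB_{in}X_I$ into
\begin{equation}
  \omega=\Phi_K^{R\widehat{M}}\otimes{\varphi'}^{A_fB_f}.
  \label{eq:target}
\end{equation}
Here $\varphi'$ is a pure state, the entanglement left at the end. With
the von Neumann entropy $S$ taken to base $2$, the net consumption of
entanglement is
\[
  \ell=S(B_{in})_\varphi-S(B_f)_{\varphi'}
\]
ebits, a real number of either sign. This is the model of \cite{GHW},
where encoder and decoder are written as isometries with extra outputs $F$
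and $F'$ that are discarded.

The classical Singleton bound \cite{Singleton} was carried over to
unassisted quantum codes in \cite{KL,Rains}, and Cerf and Cleve
\cite{CerfCleve} proved the quantum version with entropies. The extension
to EAQECC stated in \cite{BDH} fails at large distance \cite{Grassl}.
Grassl, Huber and Winter \cite[Thm.~6]{GHW} found the correct tradeoff
between $\log_2K$ and $\ell$, which is Theorem~\ref{thm:main} below. Their
proof has three stages, on top of a lemma on average conditional
entropies. First they bound the net entanglement generation. Then they
derive the tradeoff for isometric encoders, for which $\rho$ is pure.
Finally they treat a general encoder by measuring its environment $F$,
constructing a new code for each outcome, and averaging the resulting
bounds.

We know of one other proof for general codes, due to Mamindlapally and
Winter \cite{MW}. It gives the bounds in terms of $\log_2q$, as part of a
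larger tradeoff that includes classical messages. It also passes to an
ensemble of pure states, through a one-shot version of the converse
theorem of Hsieh and Wilde \cite{HW}. Sun and Jafar \cite{SJ} study codes
whose shared entanglement can be erased as well. Their converse covers
Eqs.~\eqref{eq:q1} and \eqref{eq:q2} below for codes that return no
entanglement, while for Eq.~\eqref{eq:q3} they refer to \cite{GHW}. The
recent linear-algebraic arguments of \cite{DL,BWK} concern stabilizer
codes.

Here we show that a single calculation on $\rho$ replaces all three
stages. The idea is to join $R$, $A_f$ and $B_{in}$ into one system $Z$,
leaving out the environment, and to follow the average of $S(ZX_T)$ as the
block $T$ grows.

We use only textbook properties of the entropy \cite{LR,Wilde}. Every
state of three systems $P$, $Q$, $P'$ satisfies \emph{strong
subadditivity} and \emph{weak monotonicity},
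\begin{align}
  S(PQ)+S(QP') &\ge S(Q)+S(PQP'), \label{eq:ssa}\\
  S(PQ)+S(QP') &\ge S(P)+S(P'). \label{eq:wm}
\end{align}
For trivial $Q$ the first is subadditivity, and for trivial $P'$ the
second is the triangle inequality $S(P)-S(PQ)\le S(Q)$. \emph{Data
processing} says that a channel acting on $Q$ can neither decrease
$S(P|Q)=S(PQ)-S(Q)$ nor increase $I(P:Q)=S(P)-S(P|Q)$. Entropies without a
subscript refer to $\rho$.

Section~\ref{sec:main} contains the theorem and its entire proof.
Section~\ref{sec:weaker} draws two consequences for codes with weaker
decoding guarantees, and Section~\ref{sec:disc} compares the argument with
the original one.

\section{Qubit-ebit tradeoff for general EAQECC}
\label{sec:main}
The bounds involve the entropy per system of an erased block and of a
received block,
\begin{align*}
  \sbar &= \frac{1}{d-1}\,\EE_{|J|=d-1}S(X_J),\\
  \sbbar &= \frac{1}{n-d+1}\,\EE_{|I|=n-d+1}S(X_I),
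\end{align*}
averaged uniformly over the subsets of $[n]$ of the given size. Both are
at most $\log_2q$. For $d=1$ we set $\sbar=\log_2q$.

\begin{theorem}[Qubit-ebit Singleton bound \cite{GHW}]
\label{thm:main}
Let an EAQECC on $n$ systems of dimension $q$ have message dimension $K$,
minimum distance $d$ and net entanglement consumption $\ell$.
For $d-1<\frac n2$,
\begin{align}
  \log_2K &\le (n-2d+2)\sbar+\ell, \label{eq:s1}\\
  \log_2K &\le (n-d+1)\sbbar\le(n-d+1)\sbar. \label{eq:s2}
\end{align}
For $d-1\ge\frac n2$,
\begin{align}
  \log_2K &\le \ell, \label{eq:l1}\\
  \log_2K &\le (n-d+1)\sbbar, \label{eq:l2}\\
  \log_2K &\le \frac{n-d+1}{3d-3-n}\bigl(\ell+(2d-2-n)\sbbar\bigr).
  \label{eq:l3}
\end{align}
In particular,
\begin{align}
  \log_2K &\le \max\{0,n-2d+2\}\log_2q+\ell, \label{eq:q1}\\
  \log_2K &\le (n-d+1)\log_2q, \label{eq:q2}
\end{align}
and, for $d-1\ge\frac n2$,
\begin{equation}
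  \log_2K \le \frac{n-d+1}{3d-3-n}\bigl(\ell+(2d-2-n)\log_2q\bigr).
  \label{eq:q3}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $k=\log_2K$, $e=d-1$, $m=n-e$ and $Z=RA_fB_{in}$. For $0\le j\le n$
let
\begin{equation}
  f(j)=\EE_{|T|=j}S(X_T),\quad g(j)=\EE_{|T|=j}S(ZX_T),
  \label{eq:fg}
\end{equation}
so that $f(0)=0$, $f(e)=e\sbar$ and $f(m)=m\sbbar$.

The encoder does not act on $RB_{in}$. Hence $S(B_{in})=S(B_{in})_\varphi$
and $S(RB_{in})=S(R)+S(B_{in})$. For $|I|=m$, subadditivity and data
processing now give
\begin{align}
  S(Z|X_I) &= S(B_{in}|X_I)+S(RA_f|B_{in}X_I) \notag\\
   &\le S(B_{in})+S(RA_f|\widehat{M}B_f)_\omega=\ell-k,
   \label{eq:cond}\\[1ex]
  I(Z:X_I) &\ge I(RB_{in}:X_I)-I(B_{in}:X_I) \notag\\
   &= I(R:B_{in}X_I)\ge I(R:\widehat{M})_\omega=2k.
   \label{eq:mut}
\end{align}
Averaged over $I$, these read
\begin{align}
  g(m)-f(m) &\le \ell-k, \label{eq:A}\\
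  g(0)-g(m) &\ge 2k-f(m). \label{eq:B}
\end{align}
We need nothing else about the code. Lemma~\ref{lem:avg} below shows, for
any state, that $f$ and $g$ are concave and that
\begin{equation}
  f(i)\le g(j)\quad\text{whenever}\quad 0\le i\le j\le n-i.
  \label{eq:C}
\end{equation}

The triangle inequality gives $g(0)-g(m)\le f(m)$, so Eq.~\eqref{eq:B}
yields $k\le f(m)=m\sbbar$. This is Eq.~\eqref{eq:l2} and the first half
of Eq.~\eqref{eq:s2}.

Suppose $d-1<\frac n2$, that is, $e<m$. As $f$ is concave and $f(0)=0$, we
have $f(m)\le m\sbar$ (for $e=0$ this holds by our convention), which
completes Eq.~\eqref{eq:s2}. By Eqs.~\eqref{eq:A} and \eqref{eq:C},
\[
  k-\ell\le f(m)-g(m)\le f(m)-f(e)\le(m-e)\sbar,
\]
which is Eq.~\eqref{eq:s1}.

Suppose $d-1\ge\frac n2$, that is, $e\ge m$. By Eq.~\eqref{eq:C}, both
$g(m)$ and $g(e)$ are at least $f(m)$. The first fact and
Eq.~\eqref{eq:A} give $k\le\ell$, which is Eq.~\eqref{eq:l1}. The second
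gives
\begin{align}
  \ell-k &\ge g(m)-g(e) \notag\\
   &\ge \frac{e-m}{m}\bigl(g(0)-g(m)\bigr) \notag\\
   &\ge \frac{e-m}{m}\bigl(2k-m\sbbar\bigr), \label{eq:chain}
\end{align}
using in turn Eq.~\eqref{eq:A}, concavity of $g$ at the points
$0<m\le e$, and Eq.~\eqref{eq:B}. Thus
$(2e-m)k\le m\bigl(\ell+(e-m)\sbbar\bigr)$. This is Eq.~\eqref{eq:l3},
since $2e-m=3d-3-n>0$ and $e-m=2d-2-n$.

Finally, Eqs.~\eqref{eq:q1}--\eqref{eq:q3} follow from
$\sbar,\sbbar\le\log_2q$.
\end{IEEEproof}

\begin{lemma}
\label{lem:avg}
For any state of $ZX_1\ldots X_n$, the functions $f$ and $g$ of
Eq.~\eqref{eq:fg} are concave on $\{0,\ldots,n\}$ and satisfy
Eq.~\eqref{eq:C}.
\end{lemma}

Averaged inequalities of this kind are well known. They go back to Han
\cite{Han} for the Shannon entropy, and for trivial $Z$ they appear in
Pippenger's study of symmetric quantum entropies \cite{Pippenger}; compare
also \cite[Lemmas~2 and~3]{GHW} and \cite[Lemma~4]{MW}. Both claims come
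from the same choice of three systems.

\begin{IEEEproof}
Let $a,b\ge0$ be integers with $2a+b\le n$. Choose disjoint sets
$U,V,W\subseteq[n]$ of sizes $a,b,a$ uniformly at random. Each of them,
and each union of them, is then uniform among the sets of its size. Apply
Eqs.~\eqref{eq:ssa} and \eqref{eq:wm} to $P=X_U$, $Q=ZX_V$, $P'=X_W$ and
take expectations:
\begin{align*}
  2g(a+b) &\ge g(b)+g(2a+b),\\
  2g(a+b) &\ge 2f(a).
\end{align*}
The first line with $a=1$ says that $g$ is concave, and the case of
trivial $Z$ gives the same for $f$. The second line with $a=i$ and
$b=j-i$ is Eq.~\eqref{eq:C}.
\end{IEEEproof}

\section{Weaker decoding guarantees}
\label{sec:weaker}
It is observed in \cite[Sec.~VI]{GHW} that, by continuity of the entropy,
the bounds survive small decoding errors. In our proof the decoder enters
only twice, so the error term is easy to write down. We use the bound of
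\cite{Winter}: if two states of $PQ$ satisfy
$\frac12\|\tau-\tau'\|_1\le\epsilon\le1$, then
\begin{equation}
  \bigl|S(P|Q)_\tau-S(P|Q)_{\tau'}\bigr|
  \le 2\epsilon\log_2\dim P+\gamma(\epsilon),
  \label{eq:cont}
\end{equation}
where $\gamma(\epsilon)=(1+\epsilon)\log_2(1+\epsilon)
-\epsilon\log_2\epsilon$ is increasing and concave.

\begin{corollary}[Approximate decoding]
\label{cor:approx}
Suppose that the decoder for $I$ produces a state $\omega_I$ in place of
the state $\omega$ of Eq.~\eqref{eq:target}, and that
$\EE_{|I|=n-d+1}\frac12\|\omega_I-\omega\|_1\le\epsilon$. Put
\[
  \eta=\epsilon\log_2(K\dim A_f)+\tfrac12\gamma(\epsilon).
\]
Then Theorem~\ref{thm:main} holds with $\log_2K-\eta$ in place of
$\log_2K$ and $\ell+\eta$ in place of $\ell$.
\end{corollary}

\begin{IEEEproof}
The inequalities in \eqref{eq:cond} and \eqref{eq:mut} hold with
$\omega_I$ in place of $\omega$. The marginal of $\omega_I$ on $R$ is
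still maximally mixed. So Eq.~\eqref{eq:cont} and Jensen's inequality give
\begin{align*}
  \EE_I\,S(RA_f|\widehat{M}B_f)_{\omega_I}
    &\le S(RA_f|\widehat{M}B_f)_\omega+2\eta,\\
  \EE_I\,I(R:\widehat{M})_{\omega_I} &\ge 2k-2\eta.
\end{align*}
Hence the numbers $k-\eta$ and $\ell+\eta$ satisfy Eqs.~\eqref{eq:A} and
\eqref{eq:B}. The rest of the proof applies to any two real numbers that
do so.
\end{IEEEproof}

One can also ask for exact decoding of far fewer erasure patterns. Call a
set of cyclically consecutive positions in $[n]$ an \emph{arc}.

\begin{corollary}[Burst erasures]
Eqs.~\eqref{eq:q1} and \eqref{eq:q2}, and for $d-1\ge\frac n2$ also
Eq.~\eqref{eq:q3}, remain valid if exact decoding is required only when
the $d-1$ erased positions form an arc.
\end{corollary}

\begin{IEEEproof}
The complement of an arc is an arc. Define $f$, $g$, $\sbar$ and $\sbbar$
by averaging over arcs with a uniformly random starting point. In the
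proof of Lemma~\ref{lem:avg}, take $U,V,W$ to be consecutive arcs, again
with a uniformly random starting point. The six sets that occur, $U$, $V$,
$W$, $U\cup V$, $V\cup W$ and $U\cup V\cup W$, are then uniformly random
arcs. Every other step is unchanged.
\end{IEEEproof}

\section{Discussion}
\label{sec:disc}
Several ingredients of Section~\ref{sec:main} come from \cite{GHW}.
Eq.~\eqref{eq:mut} is the mutual information estimate used there, stopped
before the environment $F$ is adjoined. Eq.~\eqref{eq:cond} is the usual
coherent information converse, which they state in purified form. They
also apply weak monotonicity to two disjoint blocks when bounding the net
entanglement generation; playing two disjoint blocks against each other
already underlies the proof in \cite{CerfCleve}. If $\rho$ is pure, then
\begin{equation}
  g(j)=f(n-j), \label{eq:pure}
\end{equation}
and Eq.~\eqref{eq:chain} becomes a rearrangement of their calculation for
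isometric encoders.

The difference lies in the treatment of Eq.~\eqref{eq:pure}, which fails
for general encoders. The earlier proofs express the tradeoff through $f$
alone, and therefore restore purity first. In \cite{GHW} this takes a
rank-one measurement of $F$, a check that the decoder works for each
outcome, a new shared state and encoding isometry for each outcome, and
concavity of the entropy in the state to control $\ell$, $\sbar$ and
$\sbbar$. Our observation is that the identity is not needed. Once $g$ is
kept as a function in its own right, it is concave for the same reason as
$f$, and the one-sided comparison \eqref{eq:C}, valid for every state, is
enough. This removes the reduction. Since the same comparison gives
Eqs.~\eqref{eq:s1} and \eqref{eq:l1} in a line each, it also replaces the
separate proof of the catalytic bound \cite[Thm.~5]{GHW}.

We have not addressed attainability. Codes reaching the corner points of
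the region for large $q$ are given in \cite{GHW}, and the boundary segment
left open there is achieved in \cite{SJ} by space sharing, for suitable
alphabet sizes. Another question raised in \cite{GHW} concerns the
structure of the codes that meet the bounds. Our proof gives a necessary
condition. For $d-1>\frac n2$, equality in Eq.~\eqref{eq:l3} forces
equality throughout Eq.~\eqref{eq:chain}, so the concave function $g$ must
be affine on $\{0,\ldots,d-1\}$. We do not know whether this condition
leads to a classification of the optimal codes.

\end{document}
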